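\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newcommand{\id}{\boldsymbol{I}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\W}{\mathcal{W}_{\psi_*}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Indirect stabilization through a noisy qubit: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an $N$-level system coupled to an ancilla qubit, with Markovian noise
acting on the ancilla alone. A theorem of Chittaro says that a trajectory along
which the system stays in a given pure state is constant, pure and factorized. We
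prove this by one matrix identity and a dimension count, assuming that the
Hamiltonian couples the target to its orthogonal complement. This assumption is
also necessary: it is the original one for $N=2$, and corrects it for $N\ge3$. We
then replace the case analysis behind Chittaro's stabilization results for $N=2$ by
one induction, valid for every $N$. If the noise operators are simultaneously
triangularizable and not all normal, an explicit coupling stabilizes any given pure
state, without detuning. Otherwise no coupling does.
\end{abstract}

\section{Introduction}

A quantum system can be prepared in a pure state by letting it relax through a
suitably designed interaction with its environment \cite{Kraus,VWC}. In the indirect
scheme studied by Chittaro \cite{C26,Ch}, the environment and the controls reach the
system only through an ancilla qubit, and the object of the design is the coupling
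between the two.

The main result of \cite{Ch} for an arbitrary number $N$ of levels is its Theorem~1:
under a nondegeneracy hypothesis on the Hamiltonian, the only trajectory that can
keep the system in the target state is a pure factorized equilibrium. The proof
given there, which is the only one we know of, writes the dynamics in $4N^2$ real
coordinates, uses the structure constants of $\mathfrak{su}(N)$ to obtain a system
of constraints on a Bloch vector, and solves it by cases. For $N=2$, stabilizability
is then proved in \cite[Theorems~3 and~4, Proposition~2]{Ch}. There the invariant
subspaces of the noise operators are listed and examined family by family, a
detuning of the ancilla is allowed, and convergence is deduced from
\cite{BN,SW}.

Our first purpose is to prove \cite[Theorem~1]{Ch} in a few lines, with no auxiliary
result. Multiplying the master equation on one side by the projector orthogonal to
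the target removes the noise. What is left confines the range of the state to a
proper subspace of a plane, hence to a line. The argument needs the Hamiltonian to
couple the target to its orthogonal complement, and we show that the conclusion
fails whenever it does not. For $N\ge3$ the hypothesis printed in \cite{Ch} is weaker
than this and has to be corrected (Remark~\ref{rem:H2}).

Our second purpose is to prove the stabilization results just as directly. One
explicit coupling and one induction cover every $N$ and every family of noise
operators that are simultaneously triangularizable and not all normal.

Several ingredients come from earlier work. Inspecting the off-diagonal block of the
master equation is how Ticozzi and Viola \cite{TV08} and Baumgartner and Narnhofer
\cite[Lemma~11]{BN} characterize invariant subspaces; what we add is that, for a
qubit ancilla, this block determines the state. Our Lemma~\ref{lem:ker} is a form of
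\cite[Lemma~2]{TV09} and \cite[Lemma~12]{BN}. Pure equilibria are characterized in
\cite{Kraus}. The convergence test in Theorem~\ref{thm:crit} and its Lyapunov
function are essentially those of \cite[Theorem~1]{TV09}; see also \cite{SW,TLCV}. We
include proofs of everything we use from these papers. When the whole Hamiltonian
may be chosen, stabilizability is settled in \cite[Theorem~2]{TV09}, and tridiagonal
designs appear in \cite{TSW}; here both local Hamiltonians are prescribed. The
exchange term of our coupling is of Jaynes--Cummings type, and Popkov, Presilla and
Schmidt \cite{PPS} use such a term to reach an arbitrary pure state in the limit of
strong damping of one qubit. Inductions that propagate the effect of the dissipation
step by step are found in \cite{TLCV} and, for networks of qubits, in \cite{BB}.

Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:N} treats arbitrary
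$N$: the main theorem is proved in Section~\ref{sec:main}, and the remainder deals
with stabilization. Section~\ref{sec:qubit} specializes to $N=2$, and
Section~\ref{sec:ex} to a Bell state.

\section{Statement of the problem}\label{sec:problem}

Let $N\ge2$. A state is a density matrix $\rho$ on $\mathcal H=\C^2\otimes\C^N$, where
the first factor describes the ancilla $\mathbf A$ and the second the system
$\mathbf S$. States evolve by the GKSL equation \cite{GKS,Lind}
\begin{equation}\label{eq:GKSL}
\dot\rho=\cL(\rho)=-i[H,\rho]+\cD(\rho),\qquad
\cD(X)=\sum_{k=1}^m\Big(L_kXL_k^\dagger-\tfrac12L_k^\dagger L_kX
-\tfrac12XL_k^\dagger L_k\Big),
\end{equation}
with $H$ Hermitian. The only fact we take for granted is that $e^{t\cL}$ maps states
to states for $t\ge0$. Solutions are always understood to take values in the set of
states. Note that $\tr\cL(X)=0$ for every matrix $X$. As in \cite{Ch}, we assume:
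\begin{itemize}
\item[(D)] $L_k=\ell_k\otimes\id_N$ for some $2\times2$ matrices $\ell_k$.
\item[(H1)] $H=h_A\otimes\id_N+H_I+\id_2\otimes h_S$, where $h_A$ and $h_S$ are
Hermitian and traceless, and the \emph{coupling} $H_I$ is Hermitian with
$\tr_AH_I=0$ and $\tr_SH_I=0$. The controls act on the ancilla; they are constant,
and are included in $h_A$.
\end{itemize}
Every Hermitian $H$ has this form up to a multiple of the identity. For a unit vector
$\psi_*\in\C^N$, the target set is
$\W=\{\rho:\tr_A\rho=\kb{\psi_*}{\psi_*}\}$. We call it \emph{attractive} if
$\operatorname{dist}(\rho(t),\W)\to0$ as $t\to+\infty$ for every solution.

\smallskip\noindent
\textbf{(P)} \emph{Given $h_A$, $h_S$, the $\ell_k$ and $\psi_*$, find a coupling that
makes $\W$ attractive.}

\smallskip\noindent
In \cite{Ch} one may also modify $h_A$ through the controls. We shall see that this
freedom does not affect solvability.

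\subsection{Notations}

We use the orthogonal projectors
\[
P=\id_2\otimes\kb{\psi_*}{\psi_*},\qquad Q=\id_{2N}-P .
\]
For a state $\rho$ we have
$1-\langle\psi_*|(\tr_A\rho)\psi_*\rangle=\tr(Q\rho)=\|Q\rho^{1/2}\|_F^2$, where
$\|\cdot\|_F$ is the Frobenius norm. Therefore
\begin{equation}\label{eq:W}
\rho\in\W\iff Q\rho=0 .
\end{equation}
Setting $R=\frac12\sum_k\ell_k^\dagger\ell_k$ and $G=-iH-R\otimes\id_N$, we can also
write
\begin{equation}\label{eq:G}
\cL(\rho)=G\rho+\rho G^\dagger+\sum_kL_k\rho L_k^\dagger .
\end{equation}
Given an orthonormal basis $\ket0,\ket1$ of $\C^2$, we put $\sigma_+=\kb01$,
$\sigma_-=\kb10$ and $\sigma_3=\kb00-\kb11$.

\section{Stabilizing a pure reduced state in any dimension}\label{sec:N}

\subsection{Necessity of a pure factorized equilibrium}\label{sec:main}

The nondegeneracy hypothesis is that $H$ does not preserve the plane
$\C^2\otimes\psi_*$:
\begin{itemize}
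\item[(H2$^*$)] $QHP\ne0$.
\end{itemize}

\begin{theorem}\label{thm:main}
Assume {\rm(D)} and {\rm(H2$^*$)}. If a solution of \eqref{eq:GKSL} belongs to $\W$ on
a nontrivial interval $I$, then there is a unit vector $\phi\in\C^2$ such that
\[
\rho(t)=\kb\phi\phi\otimes\kb{\psi_*}{\psi_*}\qquad\text{for all }t\in I,
\]
and this state is the same for all such solutions. Conversely, if {\rm(D)} holds and
{\rm(H2$^*$)} fails, then $\W$ contains a solution that is not pure.
\end{theorem}

\begin{proof}
By \eqref{eq:W}, $Q\rho=0$ on $I$. By (D), $Q$ commutes with every $L_k$ and
$L_k^\dagger$, so $Q\cD(\rho)=\cD(Q\rho)=0$. Multiplying \eqref{eq:GKSL} by $Q$ on the
left thus gives
\[
0=Q\dot\rho=-iQH\rho .
\]
Hence, for every $t\in I$, the range of $\rho(t)$ lies in
\[
\mathcal E=\{v\in\C^2\otimes\psi_*:QHv=0\}.
\]
By (H2$^*$), this is a proper subspace of the plane $\C^2\otimes\psi_*$. As
$\rho(t)\ne0$, it is a line $\C(\phi\otimes\psi_*)$, and the only state with range in
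a line is the orthogonal projector onto it.

For the converse, let $QHP=0$. Then $H(x\otimes\psi_*)=hx\otimes\psi_*$ for all
$x\in\C^2$ and some Hermitian $h$. So $\rho_A(t)\otimes\kb{\psi_*}{\psi_*}$ solves
\eqref{eq:GKSL} whenever $\rho_A$ solves the GKSL equation on $\C^2$ defined by $h$ and
the $\ell_k$. Take $\rho_A(0)=\id_2/2$.
\end{proof}

\begin{remark}\label{rem:H2}
In \cite{Ch}, the target is the last vector of an orthonormal basis $e_1,\dots,e_N$.
If $H=\sum_{i,j}H_{ij}\otimes\kb{e_i}{e_j}$, hypothesis (H2) of that paper says that
$H_{ij}\neq0$ for some $i\ne j$, whereas (H2$^*$) says that $H_{iN}\ne0$ for some
$i\neq N$. The two coincide for $N=2$. For $N\ge3$, the Hamiltonian
\[
H=\sigma_3\otimes\big(\kb{e_1}{e_2}+\kb{e_2}{e_1}\big)
\]
satisfies (H1) and (H2), but $HP=0$. It is therefore a counterexample to
\cite[Theorem~1]{Ch} as printed, and (H2) must be read as referring only to the
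off-diagonal entries that involve $e_N$. Since (H2$^*$) is necessary for the
conclusion, Theorem~\ref{thm:main} proves the statement of \cite{Ch} in every case in
which it is true.
\end{remark}

\begin{remark}
The first assertion also holds for locally integrable time-dependent controls.
Indeed, $Q(h\otimes\id_N)P=0$ for every $h$, so neither (H2$^*$) nor $\mathcal E$
depends on the controls. The proof gives the conclusion for almost every $t$, and
continuity gives it for all $t$.
\end{remark}

\subsection{Existence of the equilibrium}

\begin{definition}
A unit vector $\Omega\in\mathcal H$ is \textbf{dark} if it is a common eigenvector of
$G$ and all the $L_k$.
\end{definition}

If $\Omega$ is dark, then $\kb\Omega\Omega$ is an equilibrium: by \eqref{eq:G}, its
image under $\cL$ is a multiple of $\kb\Omega\Omega$, and has zero trace. We construct
a dark vector under the following assumption on the noise.
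\begin{itemize}
\item[(T)] The $\ell_k$ are simultaneously triangularizable and not all normal.
Equivalently, in some orthonormal basis $\ket0,\ket1$ and after renumbering,
\[
\ell_k=\begin{pmatrix}a_k&b_k\\0&d_k\end{pmatrix}\quad\text{for all }k,
\qquad b_1\ne0 .
\]
\end{itemize}

Choose an orthonormal basis $f_1=\psi_*,f_2,\dots,f_N$ of $\C^N$ such that
\begin{equation}\label{eq:Lanczos}
h_Sf_j\in\operatorname{span}(f_1,\dots,f_{j+1})\qquad(1\le j<N).
\end{equation}
This is the Lanczos procedure \cite{Lan}: $f_{j+1}$ is the normalized component of
$h_Sf_j$ orthogonal to $f_1,\dots,f_j$ or, if that component is zero, any unit vector
orthogonal to them. Set $\beta_j=\langle f_{j+1}|h_Sf_j\rangle$ and
\[
J=\sum_{j<N}\kb{f_{j+1}}{f_j},\qquad Z=\kb{f_1}{f_1}-\kb{f_2}{f_2},\qquad
c=i\big[R,\kb00\big].
\]
The matrix $c$ is Hermitian and traceless; it is the usual Hamiltonian compensation
of the noise, cf.\ \cite[Section~4.1]{TV09}. For $g\in\C$, define
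\begin{equation}\label{eq:HI}
H_I=-\sigma_3\otimes h_S+(c-h_A)\otimes Z+g\,\sigma_+\otimes J
+\bar g\,\sigma_-\otimes J^\dagger .
\end{equation}
This is a coupling, since it is Hermitian and each term is a tensor product of two
traceless matrices. The total Hamiltonian is
\begin{equation}\label{eq:H}
H=2\kb11\otimes h_S+h_A\otimes(\id_N-Z)+c\otimes Z+g\,\sigma_+\otimes J
+\bar g\,\sigma_-\otimes J^\dagger .
\end{equation}

\begin{proposition}\label{prop:dark}
Assume {\rm(D)}, {\rm(H1)} and {\rm(T)}. For the coupling \eqref{eq:HI}, the vector
$\Omega=\ket0\otimes\psi_*$ is dark.
\end{proposition}

\begin{proof}
We have $L_k\Omega=a_k\Omega$. Every term of \eqref{eq:H} other than $c\otimes Z$
annihilates $\Omega$, so $G\Omega=-(ic+R)\ket0\otimes\psi_*$. By the definition of $c$,
$(ic+R)\ket0=\langle0|R|0\rangle\,\ket0$.
\end{proof}

\subsection{Uniqueness and convergence}

We call $G^\dagger,L_1^\dagger,\dots,L_m^\dagger$ \emph{the adjoints}.

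\begin{definition}
A vector $\Omega$ is \textbf{cyclic} if $\mathcal H$ is the only subspace that contains
$\Omega$ and is invariant under the adjoints.
\end{definition}

\begin{lem}\label{lem:ker}
For any solution on a nontrivial interval $I$, the subspace
$\bigcap_{t\in I}\ker\rho(t)$ is invariant under the adjoints.
\end{lem}

\begin{proof}
If $\rho v=0$ on $I$, then \eqref{eq:G} gives
$0=\dot\rho v=\rho G^\dagger v+\sum_kL_k\rho L_k^\dagger v$. Taking the scalar product
with $v$, we get $\sum_k\|\rho^{1/2}L_k^\dagger v\|^2=0$. So $\rho L_k^\dagger v=0$ for
all $k$, and then $\rho G^\dagger v=0$.
\end{proof}

\begin{theorem}\label{thm:crit}
Assume {\rm(D)}. The set $\W$ is attractive if and only if some unit vector
$\Omega=\phi\otimes\psi_*$ is dark and cyclic. In that case $\rho_*=\kb\Omega\Omega$ is
the only equilibrium, it is globally asymptotically stable, and all solutions
converge to it exponentially fast.
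\end{theorem}

\begin{proof}
\emph{Sufficiency.} Let $V(\rho)=1-\langle\Omega|\rho\,\Omega\rangle$. On states,
\begin{equation}\label{eq:V}
V(\rho)^2\le\|\rho-\rho_*\|_F^2\le2V(\rho).
\end{equation}
For $t\ge0$, let $Y_t$ be the matrix such that $V(e^{t\cL}\rho)=\tr(Y_t\rho)$ for all
states $\rho$. Then $0\le Y_t\le\id_{2N}$ and $Y_0=\id_{2N}-\rho_*$. As $\rho_*$ is an
equilibrium, $\langle\Omega|Y_t\Omega\rangle=0$. Hence $Y_t\Omega=0$ and
$Y_t\le\|Y_t\|\,Y_0$, where $\|\cdot\|$ is the operator norm. Along every solution,
therefore,
\[
V(\rho(s+t))\le\|Y_t\|\,V(\rho(s))\qquad(s,t\ge0).
\]
In particular $V$ is nonincreasing, and by \eqref{eq:V} all the claims follow once we
show that $\|Y_1\|<1$. If $\|Y_1\|=1$, some solution has $V(\rho(1))=1$. By
monotonicity $V(\rho(t))=1$, that is $\rho(t)\Omega=0$, on $[0,1]$.
Lemma~\ref{lem:ker} and cyclicity then force $\rho(t)=0$, which is absurd.

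\emph{Necessity.} First note that any nonzero subspace invariant under $G$ and the
$L_k$, for instance $\mathcal H$, supports an equilibrium. Indeed, by \eqref{eq:G},
$\cL$ preserves the matrices supported there. For a solution starting from such a
state, every limit point of $\frac1T\int_0^T\rho(t)\,dt$ as $T\to\infty$ is an
equilibrium, because $\cL$ maps this average to $(\rho(T)-\rho(0))/T$.

Let $\W$ be attractive. If $QHP=0$, then $Q$ commutes with $H$, and
$\tr(Q\dot\rho)=\tr\cL(Q\rho)=0$. A solution with $\tr(Q\rho(0))=1$ would then not
approach $\W$. So (H2$^*$) holds. All equilibria lie in $\W$, and by
Theorem~\ref{thm:main} there is exactly one, $\kb\Omega\Omega$ with
$\Omega=\phi\otimes\psi_*$. By Lemma~\ref{lem:ker}, $\Omega^\perp$ is invariant under
the adjoints, which means that $\Omega$ is dark. If a proper subspace containing
$\Omega$ were invariant under the adjoints, its orthogonal complement would support a
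second equilibrium. So $\Omega$ is cyclic.
\end{proof}

We can now solve (P). The necessity of (T) was already noted in \cite{C26,Ch}.

\begin{theorem}\label{thm:stab}
Assume {\rm(D)} and {\rm(H1)}, and let $N\geq2$, $h_A$, $h_S$ and $\psi_*$ be arbitrary.
Problem {\rm(P)} has a solution if and only if {\rm(T)} holds. Under {\rm(T)}, the
coupling \eqref{eq:HI} makes $\kb00\otimes\kb{\psi_*}{\psi_*}$ the only equilibrium,
globally asymptotically stable with exponential convergence, whenever
\begin{equation}\label{eq:g}
g\ne0\qquad\text{and}\qquad\bar b_1g\ne2(\bar a_1-\bar d_1)\beta_j\quad(1\le j<N).
\end{equation}
This excludes at most $N$ values of $g$.
\end{theorem}

\begin{proof}
Assume (T) and \eqref{eq:g}. By Proposition~\ref{prop:dark} and
Theorem~\ref{thm:crit}, it suffices to show that $\Omega=\ket0\otimes f_1$ is cyclic.
Let $\mathcal U\ni\Omega$ be a subspace invariant under the adjoints. We prove by
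induction that it contains
$\mathcal H_j=\C^2\otimes\operatorname{span}(f_1,\dots,f_j)$ for every $j\le N$.

Since $L_1^\dagger\Omega=\bar a_1\Omega+\bar b_1\ket1\otimes f_1$ and $b_1\ne0$, we have
$\mathcal H_1\subset\mathcal U$. Suppose $\mathcal H_j\subset\mathcal U$ with $j<N$. By
\eqref{eq:Lanczos} and \eqref{eq:H},
\[
G^\dagger(\ket1\otimes f_j)\in i\,w_j\otimes f_{j+1}+\mathcal H_j,\qquad
w_j=g\ket0+2\beta_j\ket1 .
\]
So $\mathcal U$ contains $w_j\otimes f_{j+1}$, and with it
$\ell_1^\dagger w_j\otimes f_{j+1}$. By \eqref{eq:g},
\[
\det\big(w_j,\ell_1^\dagger w_j\big)
=g\big(\bar b_1g-2(\bar a_1-\bar d_1)\beta_j\big)\ne0 ,
\]
and so $\mathcal H_{j+1}\subset\mathcal U$.

Conversely, suppose that some coupling solves (P), and let $\Omega=\phi\otimes\psi_*$
be given by Theorem~\ref{thm:crit}. As $\Omega$ is dark, the $\ell_k$ are upper
triangular in an orthonormal basis with $\ket0=\phi$. If they were all diagonal, the
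line $\C\Omega$ would be invariant under the $L_k^\dagger$ and under
$G^\dagger=-G-2R\otimes\id_N$, contradicting cyclicity.
\end{proof}

\section{The case of a qubit}\label{sec:qubit}

For $N=2$, Theorem~\ref{thm:stab} contains the three stabilization results of
\cite{Ch}. Theorem~3 of that paper is the case $m=1$, $\ell_1=\sigma_+$. Its Theorem~4
is the case $m=1$, $d_1=-a_1$, $a_1b_1\ne0$. Its Proposition~2 concerns several
triangular operators, and the hypothesis $\kappa\neq0$ made there says that some $b_k$
is nonzero. No detuning is needed in any of these cases.

We can also describe all the stabilizing Hamiltonians. Let $f_1=\psi_*,f_2$ be an
orthonormal basis of $\C^2$, and write $H=\sum_{i,j}H_{ij}\otimes\kb{f_i}{f_j}$.

\begin{proposition}\label{prop:qubit}
Let $N=2$ and assume {\rm(D)}. The set $\W$ is attractive if and only if there are an
orthonormal basis $\ket0,\ket1$ and a nonzero vector $w$ of $\C^2$ such that:
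\begin{itemize}
\item[\rm(a)] $\ket0$ is a common eigenvector of $iH_{11}+R$ and the $\ell_k$, and
$H_{21}=\kb w1$;
\item[\rm(b)] some $\ell_k$ is not diagonal in this basis;
\item[\rm(c)] $w$ is not a common eigenvector of $iH_{22}-R$ and the $\ell_k^\dagger$.
\end{itemize}
\end{proposition}

\begin{proof}
We apply Theorem~\ref{thm:crit}. Condition (a), with $w$ possibly zero, says that
$\Omega=\ket0\otimes f_1$ is dark. Condition (b) is then necessary for cyclicity, by
the end of the preceding proof. Given (a) and (b), every subspace that contains
$\Omega$ and is invariant under the adjoints contains $\C^2\otimes f_1$, and hence
\[
\mathcal U=\C^2\otimes f_1+\C\,w\otimes f_2 .
\]
The adjoints map $\C^2\otimes f_1$ into $\mathcal U$, so $\Omega$ is not cyclic if
$w=0$. If $w\ne0$, then $\mathcal U$ is a hyperplane, and $\Omega$ is cyclic exactly
when $\mathcal U$ is not invariant. This is (c), because modulo $\C^2\otimes f_1$ the
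adjoints send $w\otimes f_2$ to $(iH_{22}-R)w\otimes f_2$ and
$\ell_k^\dagger w\otimes f_2$.
\end{proof}

For the single noise operator $\sigma_+$, the conditions become: $H_{11}$ is diagonal;
$H_{21}=\kb w1$ with $w\neq0$; and either $\langle0|w\rangle\ne0$ or $H_{22}$ is not
diagonal.

\section{Example}\label{sec:ex}

Consider the two-spin problem treated numerically in \cite{Ch}. The only noise
operator is $\ell_1=\sigma_+$, and
\[
h_S=\frac5{2\sqrt2}\,\sigma_3\otimes\id_2+\frac1{2\sqrt2}\,\id_2\otimes\sigma_3,\qquad
\psi_*=\frac{\ket{01}+\ket{10}}{\sqrt2}.
\]
Take $f_1=\psi_*$, $f_2=(\ket{01}-\ket{10})/\sqrt2$, $f_3=\ket{00}$ and $f_4=\ket{11}$.
Then \eqref{eq:Lanczos} holds, since $h_Sf_1=\sqrt2f_2$, $h_Sf_2=\sqrt2f_1$, and $f_3$
is an eigenvector of $h_S$. Here $c=0$, and \eqref{eq:g} reduces to $g\ne0$. By
Theorem~\ref{thm:stab}, for every $h_A$ and every $g\neq0$ the coupling
\[
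H_I=-\sigma_3\otimes h_S-h_A\otimes Z+g\,\sigma_+\otimes J
+\bar g\,\sigma_-\otimes J^\dagger
\]
drives the two spins to the Bell state from every initial condition.

\section{Conclusions}

The purity of the target equilibrium rests on two facts: the noise commutes with the
projector onto the target, and a proper subspace of $\C^2$ supports at most one state.
This gives the main theorem of \cite{Ch} under the necessary and sufficient hypothesis
(H2$^*$). Stabilization then reduces to checking that one vector is cyclic, which under
(T) takes one $2\times2$ determinant per level. As in \cite{Ch}, any coupling is
allowed in the design. We have not considered locality constraints on it, nor
estimated the rate of convergence.

\begin{thebibliography}{99}

\bibitem{BN}
B.~Baumgartner and H.~Narnhofer.
Analysis of quantum semigroups with GKS--Lindblad generators: II. General.
\emph{J. Phys. A}, 41:395303, 2008. Numbering as in arXiv:0806.3164.

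\bibitem{BB}
K.~Beer and D.~Burgarth.
Global zero-excitation state preparation through subsystem cooling.
arXiv:2609.23960, 2026.

\bibitem{C26}
F.~C. Chittaro.
Ancilla-assisted stabilization of a qubit.
\emph{IFAC-PapersOnLine}, 23rd IFAC World Congress, 2026. Cited as reported in
\cite{Ch}.

\bibitem{Ch}
F.~C. Chittaro.
Indirect stabilization of $N$-level quantum systems.
arXiv preprint, August 2026.

\bibitem{GKS}
V.~Gorini, A.~Kossakowski, and E.~C.~G. Sudarshan.
Completely positive dynamical semigroups of $N$-level systems.
\emph{J. Math. Phys.}, 17:821--825, 1976.

\bibitem{Kraus}
B.~Kraus, H.~P. B\"uchler, S.~Diehl, A.~Kantian, A.~Micheli, and P.~Zoller.
Preparation of entangled states by quantum Markov processes.
\emph{Phys. Rev. A}, 78:042307, 2008.

\bibitem{Lan}
C.~Lanczos.
An iteration method for the solution of the eigenvalue problem of linear differential
and integral operators.
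\emph{J. Res. Nat. Bur. Standards}, 45:255--282, 1950.

\bibitem{Lind}
G.~Lindblad.
On the generators of quantum dynamical semigroups.
\emph{Comm. Math. Phys.}, 48:119--130, 1976.

\bibitem{PPS}
V.~Popkov, C.~Presilla, and J.~Schmidt.
Targeting pure quantum states by strong noncommutative dissipation.
arXiv:1702.00287, 2017.

\bibitem{SW}
S.~G. Schirmer and X.~Wang.
Stabilizing open quantum systems by Markovian reservoir engineering.
\emph{Phys. Rev. A}, 81:062306, 2010.

\bibitem{TLCV}
F.~Ticozzi, R.~Lucchese, P.~Cappellaro, and L.~Viola.
Hamiltonian control of quantum dynamical semigroups: Stabilization and convergence
speed.
\emph{IEEE Trans. Automat. Control}, 57:1931--1944, 2012.

\bibitem{TSW}
F.~Ticozzi, S.~G. Schirmer, and X.~Wang.
Stabilizing quantum states by constructive design of open quantum dynamics.
\emph{IEEE Trans. Automat. Control}, 55:2901--2905, 2010.

\bibitem{TV08}
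F.~Ticozzi and L.~Viola.
Quantum Markovian subsystems: Invariance, attractivity, and control.
\emph{IEEE Trans. Automat. Control}, 53:2048--2063, 2008.

\bibitem{TV09}
F.~Ticozzi and L.~Viola.
Analysis and synthesis of attractive quantum Markovian dynamics.
\emph{Automatica}, 45:2002--2009, 2009. Numbering as in arXiv:0809.0613.

\bibitem{VWC}
F.~Verstraete, M.~M. Wolf, and J.~I. Cirac.
Quantum computation and quantum-state engineering driven by dissipation.
\emph{Nature Phys.}, 5:633--636, 2009.

\end{thebibliography}

\end{document}
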